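# The Minimax Regret of Learning Nash Equilibria in Black-Box Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a Nash equilibrium of an $n$-player general-sum game can be learned from noisy evaluations of unknown utilities that have bounded norm in a reproducing kernel Hilbert space. Existing Gaussian process guarantees depend on the information gain of the joint action space, and for Matérn kernels they approach linear regret as players are added. We determine the optimal rate for these kernels, up to logarithms, for every smoothness $\nu$, every number of players and all action dimensions. Let $d$ be the largest dimension of one player's action and let $D$ be the total dimension. A mixed $\epsilon$-equilibrium takes $\tilde\Theta(\epsilon^{-2-\alpha})$ queries, and the minimax regret is $\tilde\Theta(T^{(1+\alpha)/(2+\alpha)})$, where

$$\alpha=\max\Big\{\frac d\nu,\ \frac{2D}{2\nu+D-d}\Big\}.$$

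When $\nu\le d/2$, the whole game is learned at the rate of a one-player problem. When $\nu>d/2$, the regret exponent stays below $3/4$ however many players there are. For pure equilibria, in contrast, the exponent must tend to $1$.

## 1 Introduction

Many games are available only through a simulator. An analyst submits an action for every player and receives noisy payoffs. Each run is expensive, so the analyst wants to reach a Nash equilibrium (NE) in few runs, and ideally to play near equilibrium while learning. Han, Zhang and Chen (2024) posed this as a no-regret problem, in which the loss of a profile is the total amount that the players could gain by deviating. They addressed it with Gaussian processes (GPs).

Their guarantee, like the other GP guarantees for this problem, depends on the information gain $\gamma_T$ of the *joint* action space. For a Matérn-$\nu$ kernel in total dimension $D$, a regret bound of order $\sqrt{T\gamma_T}$ is about $T^{(\nu+D)/(2\nu+D)}$. This corresponds to $\epsilon^{-2-D/\nu}$ queries, a number exponential in the number of players. Exponential lower bounds for unstructured games suggest that this curse of multiple agents might be inherent. We ask what the true cost is, under the standard worst-case counterpart of the GP assumption (Srinivas et al., 2010).

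**Assumption 1.** Every utility has norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of a known kernel $k$ with $k(x,x)\le1$. Observations carry independent standard Gaussian noise.

We assume no concavity, no potential or zero-sum structure, and no pure equilibrium.

**Our Results and Implications.** For Matérn kernels we determine the minimax regret up to a factor $\log^2T$ (Theorem 3). It has a phase transition at $\nu=d/2$:

$$T^{\frac{\nu+d}{2\nu+d}}\quad\text{if }\nu\le d/2,\qquad\qquad T^{\frac34-\frac{\nu-d/2}{4\nu+4D-2d}}\quad\text{if }\nu\ge d/2 .$$

The first rate is that of optimizing one player's action alone. The lower bound also holds for learners that explore freely and are judged only on their final answer. Playing near equilibrium throughout therefore costs nothing in the exponent.

The upper bound comes from an algorithm for arbitrary kernels (Theorem 1). With $M$ actions per player and any kernel, its regret is $\tilde O(nM^{1/4}T^{3/4})$, although the game has $M^n$ profiles.

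Mixed strategies are essential. A learner restricted to pure profiles suffers the full curse, even if a pure equilibrium is promised (Proposition 1). For scalar actions and $\nu=5/2$, the exponent of $1/\epsilon$ in the number of queries is as follows.

| Players | 2 | 5 | 20 | $n\to\infty$ |
|---|---|---|---|---|
| Pure NE (lower bound) | 2.8 | 4 | 10 | $\infty$ |
| Mixed NE (optimal) | 2.67 | 3.11 | 3.67 | 4 |

## 2 Related Work

### 2.1 Bayesian optimization approach

Al-Dujaili et al. (2018) and Picheny et al. (2019) proposed GP methods for black-box games, and Marchesi et al. (2020) analyzed the zero-sum case. For general-sum games, Tay et al. (2023) gave confidence-bound algorithms for pure and mixed equilibria. Han et al. (2024) treated pure equilibria of utilities drawn from a GP, and Zhang et al. (2025) studied multi-fidelity queries. The general-sum guarantees use the joint information gain, and we know of no matching lower bound for them.

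With one player, the optimal Matérn exponent is known (Scarlett et al., 2017; Valko et al., 2013; Vakili et al., 2021). We borrow two devices from that literature. One is a separate GP on each cell of a partition (Janz et al., 2020). The other is robust estimation under a regularized design (Camilleri et al., 2021).

### 2.2 Other online learning algorithms

Optimistic algorithms learn an NE at a cost proportional to the number of joint actions (Liu et al., 2021). Individual regret minimization can avoid this cost, but in general it yields only correlated or coarse correlated equilibria (Jin et al., 2021). Sessa et al. (2019) study it in the kernel setting.

The work closest to our upper bound is that of Foster, Foster, Golowich and Rakhlin (2023). They bound the decision-estimation coefficient of equilibrium learning by single-agent coefficients. Their sample bounds multiply this coefficient by an estimation complexity for the whole model class. We regard the qualitative possibility of escaping the curse for small classes as implicit in their work. To obtain the sharp exponent, we account for exploration and estimation together, one scale at a time. Our log-determinant regularizer follows Foster, Gentile, Mohri and Zimmert (2020). Our projection potential is the classical one behind relaxation methods and the perceptron (Agmon, 1954).

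### 2.3 Query lower bounds

Hiding a long path in a fixed-point problem goes back to Hirsch, Papadimitriou and Vavasis (1989). Combined with imitation games (McLennan and Tourky, 2005), it gives exponential lower bounds for many-player games (Babichenko, 2016; Rubinstein, 2016). Göös and Rubinstein (2018) proved a nearly quadratic bound for two players. We use their ideas of dividing the name of a vertex among the players, and of cutting a path and reconnecting it in two ways.

Our setting needs a new construction for two reasons. Only a small fraction of the fine-scale payoff entries can be nonzero, since otherwise the RKHS norm is too large. The bound must also gain a full factor $\epsilon^{-2}$ from the noise.

## 3 Preliminaries and Problem Setup

There are $n\ge2$ players with action sets $\mathcal X_i$ and utilities $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. Let $\mathcal H$ be the RKHS and let $\phi(x)=k(x,\cdot)$. A mixed profile $\pi$ is a product distribution on $\mathcal X$, and we extend functions to mixed profiles by taking expectations. The *Nash gap* is

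$$f(\pi)=\sum_{i=1}^n\Big[\max_{a\in\mathcal X_i}u_i(a,\pi_{-i})-u_i(\pi)\Big].$$

On pure profiles this is the loss of Han et al. (2024).

In round $t$, the learner chooses a mixed profile $\pi^t$. It observes a draw $x^t\sim\pi^t$ and the payoffs $y^t=(u_i(x^t))_{i}+\mathcal N(0,I_n)$. Point masses are allowed, so this includes ordinary payoff queries. The *regret* is $R_T=\sum_{t\le T}f(\pi^t)$. The learner may also output a profile $\hat\pi$ after round $T$. Define

$$\mathfrak R_T=\inf\sup\mathbb E R_T,\qquad \mathfrak r_T=\inf\sup\mathbb E f(\hat\pi).$$

The infima are over randomized learners, and the suprema are over games satisfying Assumption 1. Outputting a uniformly random $\pi^t$ shows that $\mathfrak r_T\le\mathfrak R_T/T$.

**Example 1 (Matérn games).** Let $\mathcal X_i=[0,1]^{d_i}$, $d=\max_id_i$ and $D=\sum_id_i$. The Matérn kernel of smoothness $\nu>0$ is $k(x,x')=\mathbb E\,e^{\mathrm i\omega\cdot(x-x')}$, where $\omega\in\mathbb R^D$ has density proportional to $(1+|\omega|^2)^{-\nu-D/2}$. Its RKHS is the restriction to $\mathcal X$ of the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$.

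We use two measures of the size of a kernel. For $F\subset\mathcal H$, let $\dim_rF$ be the least dimension of a subspace that lies within distance $r$ of every element of $F$.

- The *unilateral dimension* $m(r)$ is the least positive integer such that $\dim_r\{\phi(a,\pi_{-i}):a\in\mathcal X_i\}\le m(r)$ for all $i$ and all $\pi_{-i}$. It involves the deviations of only one player at a time.
- An *$(N,q,\rho)$-partition* divides $\mathcal X$ into $N$ cells, each with $\dim_\rho\phi(\text{cell})\le q$. The trivial partition is always a $(1,0,1)$-partition.

## 4 Algorithms

In this section the action sets are finite, with $|\mathcal X_i|\le M$. Continuous games are handled by a grid.

The algorithm keeps one working model $\hat u_i$ for each player and plays a regularized equilibrium of these models. If that profile is far from a true equilibrium, some model is wrong on a unilateral deviation. Finding such an error is a one-player problem. Correcting it moves $\hat u_i$ closer to $u_i$ in $\mathcal H$, which can happen only a limited number of times.

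The inputs are $T$, an $(N,q,\rho)$-partition and an accuracy $0<\epsilon\le\rho\le1$. Put $J=\lceil\log_2(\rho/\epsilon)\rceil$ and $r_j=2^{-j}\rho$ for $-1\le j\le J$, so that $\epsilon/2<r_J\le\epsilon$. Put

$$\lambda=\frac{4\rho^2}{\epsilon^2},\qquad \beta^2=1+2q\log(1+T)+2\log(nNT),\qquad K=\lceil8\log(2nMT^2)\rceil .$$

For $0\le j\le J$, put

$$m_j=m(r_j),\qquad\lambda_j=\frac{r_j^2}{m_j},\qquad\tau_j=K\Big\lceil\frac{8m_j}{\epsilon^2}\Big\rceil,\qquad p_j=\frac1{(J+1)\tau_j}.$$

### 4.1 A Coarse Model of the Joint Space

Each cell stores some of the observations $(x',y')$ made in it. With sums taken over the stored data in the cell of $x$, let $A=\lambda I+\sum\phi(x')\phi(x')^\top$ and

$$\mu_i(x)=\Big\langle\phi(x),A^{-1}\sum y'_i\,\phi(x')\Big\rangle,\qquad w(x)^2=\langle\phi(x),A^{-1}\phi(x)\rangle,\qquad\bar\phi(x)=(I-\lambda A^{-1})\phi(x).$$

Here $\mu_i$ is the GP posterior mean for the inflated noise variance $\lambda$. It estimates the smoothed value $\langle u_i,\bar\phi(x)\rangle$. We require a candidate $v\in\mathcal H$ for $u_i$ to satisfy

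$$|\langle v,\bar\phi(x)\rangle-\mu_i(x)|\le\beta w(x)\qquad\text{for all }x\in\mathcal X.\tag{1}$$

### 4.2 Regularized Equilibria

Fix a profile $\pi$ and a player $i$, and suppress both in the notation. For $a\in\mathcal X_i$, let $\psi(a)=\phi(a,\pi_{-i})$, and let $\Sigma=\mathbb E_{a\sim\pi_i}\psi(a)\psi(a)^\top$. Define smoothed features and their *leverages* by

$$g_j(a)=\Sigma(\Sigma+\lambda_jI)^{-1}\psi(a),\qquad\ell_j(a)=\frac{\langle\psi(a),(\Sigma+\lambda_jI)^{-1}\psi(a)\rangle}{m_j}\qquad(0\le j\le J).$$

The coarse model supplies level $-1$:

$$g_{-1}(a)=\bar\phi(a,\pi_{-i}),\qquad\ell_{-1}(a)=\epsilon^{-2}\,\mathbb E_{x_{-i}\sim\pi_{-i}}\big[w(a,x_{-i})^2\big].$$

A *regularized equilibrium* is an NE of the game in which player $i$ chooses $\pi_i$ and receives

$$\hat u_i(\pi)+\frac1\epsilon\mathbb E_\pi[w^2]+\epsilon\sum_{j=0}^J\frac1{m_j}\log\det\Big(I+\frac{\Sigma}{\lambda_j}\Big).\tag{2}$$

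This payoff is continuous in $\pi$ and concave in $\pi_i$. Such a game on compact convex strategy sets has an equilibrium (Rosen, 1965).

### 4.3 Random Audits

An *audit at level $j$* plays the current profile for $\tau_j$ further rounds. For each player $i$, each $a\in\mathcal X_i$ and each nonnegative $l\in\{j-1,j\}$, an observation $(x,y)$ gives the number

$$\langle\psi(a),(\Sigma+\lambda_lI)^{-1}\psi(x_i)\rangle\,y_i .\tag{3}$$

Split these numbers into $K$ equal blocks, and let $Y_l(a)$ be a median of the block means. The audit imposes the constraints

$$|\langle v,g_l(a)\rangle-Y_l(a)|\le\beta\epsilon\sqrt{\ell_l(a)}.\tag{4}$$

**Algorithm 1: Audited Regularized Equilibrium Algorithm (AREA)**

Initialize $\hat u_i=0$, and let $\mathcal C_i$ be the unit ball of $\mathcal H$. For steps $s=1,\dots,T$:

1. Compute a regularized equilibrium $\pi^{(s)}$ and play it once. Store the observation $(x^{(s)},y^{(s)})$ in its cell if $w(x^{(s)})>\epsilon$.
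2. Independently of the past, choose level $j$ with probability $p_j$, and no level with the remaining probability. If a level is chosen, audit $\pi^{(s)}$ at that level.
3. Intersect each $\mathcal C_i$ with the current constraints (1) and with any new constraints (4).
4. Replace each $\hat u_i$ by its projection onto $\mathcal C_i$, unless $\mathcal C_i$ is empty.

Play stops after $T$ rounds. The analysis lets all $T$ steps run, which can only increase the regret.

**Remark 1.** Our guarantees concern queries and regret. We make no claim that regularized equilibria can be computed in polynomial time.

## 5 Theoretical Results

All proofs are in Appendix A. We first bound the cost of the exploration terms in (2).

**Lemma 1.** *In every cell and at all times, $\log\det(A/\lambda)\le2q\log(1+T)$. With $w$ evaluated at the start of each step,*

$$\sum_{s\le T}w(x^{(s)})^2\le\epsilon^2T+4qN\log(1+T).$$

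*Moreover, $\mathbb E_{a\sim\pi_i}\ell_j(a)\le2$ for every $\pi$, every $i$ and every $0\le j\le J$.*

Next, the constraints do not discard the true game.

**Lemma 2.** *With probability at least $1-2/T$, we have $u_i\in\mathcal C_i$ for all $i$ and at all steps.*

These two facts lead to a regret bound for every kernel.

**Theorem 1.** *Under Assumption 1, AREA satisfies*

$$\mathbb ER_T\le Cn\log^2\!\Big(\frac{2nNMT}{\epsilon}\Big)\Big[(q+1)\epsilon T+\frac{qN}{\epsilon}+\frac1{\epsilon^3}\sup_{\epsilon/2\le r\le\rho}r^2m(r)\Big],$$

*where $C$ is an absolute constant.*

The middle term pays for learning the joint space down to resolution $\rho$. The last term pays for finer errors, which are found through unilateral deviations. With the trivial partition, the joint space disappears from the bound. To apply the theorem to continuous games, we need the following estimates.

**Lemma 3.** *For the Matérn kernel and $0<r\le1$, we have $m(r)\le C_{d,\nu}\,r^{-d/\nu}$. For every $0<\rho\le1$ there is an $(N,q,\rho)$-partition with $q\le C_{D,\nu}$ and $N\le C_{D,\nu}\,\rho^{-D/\nu}$. For the squared exponential kernel $e^{-|x-x'|^2/2}$ on the same domain, $m(r)\le C_d\,r^{-2}$.*

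**Corollary 1.** *The following bounds hold, with constants that do not depend on $n$.*

1. *For any kernel and at most $M$ actions per player, $\mathfrak R_T\le CnM^{1/4}T^{3/4}\log^2(nMT)$.*
2. *For the Matérn kernel, $\mathfrak R_T\le C_{d,\nu}\,n\,T^{\max\{3/4,\,(\nu+d)/(2\nu+d)\}}\log^2(nT)$.*
3. *For the squared exponential kernel, $\mathfrak R_T\le C_d\,n\,T^{3/4}\log^2(nT)$.*

In the remaining statements the kernel is Matérn, and the positive constants $c,C$ depend on $\nu$ and $d_1,\dots,d_n$.

**Theorem 2.** *For all $T\ge1$,*

$$\text{(a)}\quad\mathfrak r_T\ge c\,T^{-\frac{\nu}{2\nu+d}},\qquad\qquad\text{(b)}\quad\mathfrak r_T\ge c\,T^{-\frac{2\nu+D-d}{4\nu+4D-2d}}.$$

Part (a) hides one profitable deviation. Part (b) is the main lower bound. On a grid of width $h$, it hides a path of about $h^{-(D-d)}$ profiles, in which consecutive profiles differ in one player's action. Every approximate equilibrium, mixed or pure, reveals the end of the path. The path fills only a fraction of order $h^d$ of the space, which keeps the norm small. Finding its end nevertheless costs as much as examining the whole grid.

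Combining the two theorems gives our main result.

**Theorem 3.** *Let $\alpha=\max\{d/\nu,\ 2D/(2\nu+D-d)\}$. For all $T\ge2$,*

$$c\,T^{-\frac1{2+\alpha}}\ \le\ \mathfrak r_T\ \le\ \frac{\mathfrak R_T}{T}\ \le\ C\,T^{-\frac1{2+\alpha}}\log^2T .$$

**Remark 2.** If $\nu\le d/2$, then $\alpha=d/\nu$. If $\nu>d/2$, then $\alpha<2$, and $\alpha\to2$ as $D\to\infty$. Hence the exponent in part 2 of Corollary 1 is the best one that holds for every number of players.

The same class of games behaves very differently for pure profiles.

**Proposition 1.** *For every learner that outputs a pure profile $\hat x$ after $T$ rounds, there is a game that satisfies Assumption 1, has a pure NE, and gives $\mathbb Ef(\hat x)\ge c\,T^{-\nu/(2\nu+D)}$.*

## 6 Conclusions

We have determined the regret and query exponents for learning Nash equilibria of Matérn black-box games. The joint information gain is not the right measure of difficulty. An equilibrium can be tested through unilateral deviations, and a norm bound limits the number of tests that can fail. For smooth games, a long hidden path shows that these repeated tests are necessary.

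Our results concern norm-bounded utilities. They do not determine the Bayesian rate when utilities are sampled from a GP prior. We also leave open the logarithmic factors, the noiseless problem, and the empirical performance of the algorithm.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Consider a cell with $S\le T$ stored points, and put $\Gamma=\log\det(A/\lambda)$. Let $V$ be a subspace of dimension at most $q$ that lies within $\rho$ of all the cell's features.

By Fischer's inequality, $\det(A/\lambda)$ is at most the product of the determinants of its compressions to $V$ and $V^\perp$. The first determinant is at most $(1+T)^q$. Since $\log\det(I+B)\le\operatorname{tr}B$, the logarithm of the second is at most $S\rho^2/\lambda$. Therefore

$$\Gamma\le q\log(1+T)+S\epsilon^2/4 .$$

Storing $x$ increases $\Gamma$ by $\log(1+w(x)^2)$. Since $w^2\le1/\lambda\le1$, this is at least $w(x)^2/2>\epsilon^2/2$. Thus $S\epsilon^2/4\le\Gamma/2$, which proves the first claim.

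The stored points of one cell contribute at most $2\Gamma$ to $\sum_s w(x^{(s)})^2$. Each unstored point contributes at most $\epsilon^2$. This proves the second claim.

Finally, every $\psi(a)$ lies within $r_j$ of one subspace of dimension at most $m_j$. The eigenvalues of $\Sigma$ after the largest $m_j$ therefore sum to at most $r_j^2$. Hence

$$m_j\,\mathbb E\ell_j=\operatorname{tr}\big[\Sigma(\Sigma+\lambda_jI)^{-1}\big]\le m_j+r_j^2/\lambda_j=2m_j.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Fix a cell and a player. Let $Z=\sum(y_i'-u_i(x'))\phi(x')$, summed over the stored data. The decision to store a point does not depend on its own noise. Theorem 1 of Abbasi-Yadkori et al. (2011) then gives, with probability at least $1-\delta$ and at all times,

$$\langle Z,A^{-1}Z\rangle\le\log\det(A/\lambda)+2\log(1/\delta).$$

For $\delta=1/(nNT)$, the right side is at most $\beta^2$ by Lemma 1. We also have $\mu_i(x)-\langle u_i,\bar\phi(x)\rangle=\langle\phi(x),A^{-1}Z\rangle$, so Cauchy–Schwarz gives (1) for $v=u_i$. Over all cells and players, the failure probability is at most $1/T$.

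Now condition on the history before an audit at level $j$. The numbers (3) are independent and identically distributed. Since $\pi$ is a product distribution, $\mathbb E[y_i\mid x_i]=\langle u_i,\psi(x_i)\rangle$, so their mean is $\langle u_i,g_l(a)\rangle$. Since $\mathbb E[y_i^2\mid x_i]\le2$, their second moment is at most

$$2\big\langle\psi(a),(\Sigma+\lambda_lI)^{-1}\Sigma(\Sigma+\lambda_lI)^{-1}\psi(a)\big\rangle\le2m_l\ell_l(a).$$

Each block has at least $8m_l/\epsilon^2$ samples, because $m_l\le m_j$. By Chebyshev's inequality, its mean errs by more than $\epsilon\sqrt{\ell_l(a)}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}\le1/(2nMT^2)$. At most $2nMT$ medians are computed and $\beta\ge1$, so a union bound completes the proof. $\blacksquare$

### A.3 Proof of Theorem 1

Let $\mathcal E$ be the event of Lemma 2. Fix a player $i$ and a step $s$, and write $\pi=\pi^{(s)}$. Let $\hat u$ and $\hat u^+$ be this player's models before and after the step. Put $e=u_i-\hat u$, so that $\|e\|\le2$. All features and leverages refer to the start of the step.

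**The error at one scale.** For $-1\le j\le J$,

$$\|\psi(a)-g_j(a)\|\le r_j\sqrt{\ell_j(a)}.\tag{5}$$

For $j\ge0$, the difference equals $\lambda_j(\Sigma+\lambda_jI)^{-1}\psi(a)$, whose squared norm is at most $\lambda_jm_j\ell_j(a)$. For $j=-1$, use $\|\phi(x)-\bar\phi(x)\|\le\sqrt\lambda\,w(x)$, Jensen's inequality and $\epsilon\sqrt\lambda=r_{-1}$.

For $0\le j\le J$, let $\Delta_j=\Delta_j^{(s)}$ be the least nonnegative number such that, for all $a$,

$$|\langle e,g_j(a)-g_{j-1}(a)\rangle|\le2\beta\epsilon\Big(\sqrt{\ell_j(a)}+\sqrt{\ell_{j-1}(a)}\Big)+\Delta_j\|g_j(a)-g_{j-1}(a)\|.\tag{6}$$

We always have $\Delta_j\le2$, and $\Delta_j$ is determined before the audit level is drawn.

**The total error is bounded.** Suppose that $\mathcal E$ holds and that level $j$ is audited. Both $u_i$ and $\hat u^+$ satisfy all constraints imposed so far. Hence

$$|\langle u_i-\hat u^+,g_l(a)\rangle|\le2\beta\epsilon\sqrt{\ell_l(a)}\qquad\text{for }l\in\{j-1,j\}.$$

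For $l\ge0$ this follows from (4). For $l=-1$, average the constraints (1) from the start of the step over $x_{-i}$. (At the first step these hold trivially.) Writing $e=(u_i-\hat u^+)+(\hat u^+-\hat u)$ now shows that $\Delta_j\le\|\hat u^+-\hat u\|$.

Projection onto a closed convex set containing $u_i$ satisfies

$$\|u_i-\hat u^+\|^2\le\|u_i-\hat u\|^2-\|\hat u^+-\hat u\|^2 .$$

On $\mathcal E$, the sum of $(\Delta_j^{(s)})^2$ over the audited pairs $(s,j)$ is therefore at most $\|u_i\|^2\le1$. Off $\mathcal E$, it is at most $4T$. Taking expectations gives

$$\sum_{s\le T}\sum_{j=0}^Jp_j\,\mathbb E\big[(\Delta_j^{(s)})^2\big]\le9.\tag{7}$$

**The gap in one step.** Work on $\mathcal E$, and decompose

$$\psi=g_{-1}+\sum_{j=0}^J(g_j-g_{j-1})+(\psi-g_J).$$

By (1), $|\langle e,g_{-1}(a)\rangle|\le2\beta\epsilon\sqrt{\ell_{-1}(a)}$. By (5), $|\langle e,\psi(a)-g_J(a)\rangle|\le2\epsilon\sqrt{\ell_J(a)}$. Bound the middle terms by (6) and (5). With $\Delta_{-1}=\Delta_{J+1}=0$, we obtain

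$$|\langle e,\psi(a)\rangle|\le\sum_{j=-1}^J\sqrt{\ell_j(a)}\,\big[4\beta\epsilon+r_j(\Delta_j+\Delta_{j+1})\big].$$

Apply $z\sqrt\ell\le\epsilon\ell+z^2/(4\epsilon)$ to each term, and use $r_j=2r_{j+1}$. This yields $|\langle e,\psi(a)\rangle|\le b(a)+B$, where

$$b(a)=\epsilon\sum_{j=-1}^J\ell_j(a),\qquad B=12\beta^2(J+2)\epsilon+\frac4\epsilon\sum_{j=0}^Jr_j^2\Delta_j^2 .$$

The derivative of (2) with respect to $\pi_i(a)$ is exactly $\hat u(a,\pi_{-i})+b(a)$. First-order optimality of $\pi_i$ gives

$$\hat u(a,\pi_{-i})+b(a)\le\hat u(\pi)+\mathbb E_{\pi_i}b\qquad\text{for all }a.$$

Consequently,

$$u_i(a,\pi_{-i})\le\hat u(\pi)+\mathbb E_{\pi_i}b+B\le u_i(\pi)+2\mathbb E_{\pi_i}b+2B .$$

By Lemma 1, player $i$ can therefore gain at most

$$28\beta^2(J+2)\epsilon+\frac2\epsilon\mathbb E_\pi[w^2]+\frac8\epsilon\sum_{j=0}^Jr_j^2\Delta_j^2.\tag{8}$$

**Summation.** The length of step $s$ is independent of $\pi^{(s)}$ and has mean $1+\sum_jp_j\tau_j=2$. Hence $\mathbb ER_T\le2\sum_s\mathbb Ef(\pi^{(s)})$. Use (8) on $\mathcal E$ and $f\le2n$ off $\mathcal E$. Since $x^{(s)}\sim\pi^{(s)}$, Lemma 1 and (7) give

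$$\mathbb ER_T\le2n\Big[4+28\beta^2(J+2)\epsilon T+2\epsilon T+\frac{8qN\log(1+T)}\epsilon+\frac{72}\epsilon\max_{0\le j\le J}\frac{r_j^2}{p_j}\Big].$$

Let $\Lambda=\log(2nNMT/\epsilon)$. Then $J+2$ and $K$ are $O(\Lambda)$, $\beta^2=O((q+1)\Lambda)$, and $1/p_j=O(\Lambda^2m_j/\epsilon^2)$. The constant $4$ is absorbed because $\rho^2m(\rho)/\epsilon^3\ge1$. $\blacksquare$

### A.4 Proofs of Lemma 3 and Corollary 1

**Proof of Lemma 3.** The map $\phi(x)\mapsto e^{\mathrm i\omega\cdot x}$ is an isometry into the complex $L^2$ space of the spectral distribution, regarded as a real Hilbert space. It suffices to find approximating subspaces there, since they can be projected back.

The Matérn distribution satisfies $\mathbb P(|\omega|>t)\le Ct^{-2\nu}$. For $\kappa=\lfloor\nu\rfloor+1$, integrating this tail gives

$$\mathbb E\min(1,h|\omega|)^{2\kappa}\le Ch^{2\nu}.$$

For $|x-x_0|\le h$, approximate $e^{\mathrm i\omega\cdot x}$ by

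$$\mathbf 1[h|\omega|\le1]\;e^{\mathrm i\omega\cdot x_0}\sum_{l<\kappa}\frac{(\mathrm i\,\omega\cdot(x-x_0))^l}{l!}.$$

The pointwise error is at most $\min(1,h|\omega|)^\kappa$, so the error in norm is at most $Ch^\nu$. As $x$ varies, the approximants span at most $\kappa^D$ dimensions, one for each monomial in $x-x_0$. Cubes whose diameter is a small multiple of $\rho^{1/\nu}$ therefore form the required partition.

The block $\omega_i$ has marginal density proportional to $(1+|\omega_i|^2)^{-\nu-d_i/2}$. It satisfies the same tail bound, with a constant depending only on $d$ and $\nu$. Apply the same approximation to $e^{\mathrm i\omega_i\cdot a}$ on cubes in $\mathcal X_i$. This gives error at most $r$ with $C_{d,\nu}r^{-d/\nu}$ dimensions in total.

The image of $\phi(a,\pi_{-i})$ is $e^{\mathrm i\omega_i\cdot a}$ times a function of $\omega$ that has modulus at most $1$ and does not depend on $a$. Multiplying the approximants by that function proves the bound on $m(r)$.

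For the squared exponential kernel, $\omega_i$ is Gaussian and satisfies the tail bound with $\nu=d/2$. The same argument applies. $\blacksquare$

**Passing to a grid.** Let $\nu'=\min(\nu,1/2)$. The tail bound for $\omega_i$ also holds with $\nu'$ in place of $\nu$. Taking $\kappa=1$ shows that moving $x_i$ by $h$ moves $\phi(x)$ by at most $C_{d,\nu}h^{\nu'}$. There are thus grids with $\log M=O_{d,\nu}(\log(2T))$ on which every deviation is approximated to within $1/T$.

Run AREA on these grids. Restriction to a grid increases neither RKHS norms nor the dimensions in Lemma 3. The regret in the continuous game exceeds the regret in the grid game by at most $n$.

**Proof of Corollary 1.** Apply Theorem 1 with the trivial partition.

In part 1, $m(r)\le M$. Take $\epsilon=(M/T)^{1/4}$ if $T\ge M$, and otherwise use $R_T\le2nT$.

In part 3, and in part 2 with $\nu\ge d/2$, the quantity $r^2m(r)$ is bounded. Take $\epsilon=T^{-1/4}$.

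In part 2 with $\nu<d/2$, the last term in the bracket is $O(\epsilon^{-1-d/\nu})$. Take $\epsilon=T^{-\nu/(2\nu+d)}$. $\blacksquare$

### A.5 Proofs of Theorem 2(a) and Proposition 1

Notation in Sections A.5 and A.6 is independent of Section 4. Order the players so that $d_1=d$. It suffices to consider large $T$, since a learner may ignore observations. We regard the draw of $x^t$ as part of the learner's randomization.

Let $b$ be a fixed smooth bump function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. We use two standard facts.

*Norm bound.* Suppose that $F$ is smooth and its support has volume at most $V$. Suppose also that its derivatives of each order $l\le\lceil\nu+D/2\rceil$ are $O(h^{-l})$, where $h\le2\sqrt D$. Then

$$\|F\|_{\mathcal H}\le Ch^{-\nu-D/2}\sqrt V.\tag{9}$$

The corresponding bound is immediate for Sobolev norms of integer order. Hölder's inequality on the Fourier side interpolates between these orders.

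*Testing.* Let $\mathbb P_u$ be the law of the learner's transcript and output in the game $u$. Then

$$\mathrm{KL}(\mathbb P_u\|\mathbb P_{u'})=\tfrac12\,\mathbb E_u\sum_t|u(x^t)-u'(x^t)|^2,\qquad\mathrm{TV}\le\sqrt{\mathrm{KL}/2}.$$

If two games have $\mathrm{TV}\le1/2$ and no profile has gap below $\zeta$ in both, then $\mathbb Ef(\hat\pi)\ge\zeta/4$ in one of them.

**Proof of Theorem 2(a).** For small $h$, consider the base game

$$u_i^0(x)=-\eta\,\frac{|x_i|^2}{h^2+|x|^2}.$$

Choose a set $\Xi\subset\mathcal X_1$ of at least $ch^{-d}$ points, each at distance at least $5h$ from the others and from $0$. For $\xi\in\Xi$, obtain $u^\xi$ by adding $4\eta\,b((x-(\xi,0))/h)$ to player 1's utility.

We first check the norms. The derivatives of $u_i^0/\eta$ of order $l$ are $O((h+|x|)^{-l})$, by homogeneity in $(h,x)$. Decompose this function using the cutoffs $b(x/h)$ and $b(x/(2^jh))-b(x/(2^{j-1}h))$, for $j\ge1$ up to the first index with $2^jh\ge\sqrt D$. By (9), piece $j$ has norm $O((2^jh)^{-\nu})$. The added bump has norm $O(\eta h^{-\nu})$. All these games therefore satisfy Assumption 1 when $\eta$ is a small constant times $h^\nu$.

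In the base game, each player can secure $0$ by playing $0$. Thus $f(\pi)\ge\frac\eta2\,\pi(|x|>h)$, and a gap below $\eta/20$ forces $\pi(|x|\le h)\ge0.9$. Under such a profile in $u^\xi$, player 1 earns at most $0.4\eta$. Deviating to $\xi$ earns at least $3.6\eta-\eta$. No profile therefore has gap below $\eta/20$ in both games.

The bumps have disjoint supports, so some $\xi$ satisfies $\mathrm{KL}(\mathbb P_{u^0}\|\mathbb P_{u^\xi})\le8\eta^2T/|\Xi|$. This is at most $1/2$ when $\eta$ is a small constant times $T^{-\nu/(2\nu+d)}$. The testing fact gives $\mathfrak r_T\ge\eta/80$. $\blacksquare$

**Proof of Proposition 1.** Let $g(x_i)\in[0,1]$ be a smooth function of the first coordinate of $x_i$, equal to $0$ on $[0,1/2]$ and to $1$ at $1$. Take the base game

$$u_2=-u_1=\eta\,(g(x_1)-g(x_2))^2,\qquad u_i=0\quad(i\ge3).$$

At a pure profile $x$, player 1 can gain $u_2(x)$ and player 2 can gain at least $\eta/4-u_2(x)$. Hence $f(x)\ge\eta/4$.

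Choose $S\ge ch^{-D}$ bumps $\eta\,b((x-\xi)/h)$ with disjoint supports inside $[0,1/2]^D$. Add one of them to every utility. Its center $\xi$ is then a pure NE, because it maximizes every utility. Outside its support, pure profiles still have gap at least $\eta/4$. By (9), Assumption 1 holds when $\eta$ is a small constant times $h^\nu$.

Compare each of these games with the base game and average over the bumps. The average probability that $\hat x$ lies in the correct support is at most $1/S+\sqrt{n\eta^2T/(4S)}$. This is at most $3/4$ when $\eta$ is a small constant times $T^{-\nu/(2\nu+D)}$. Some game then has $\mathbb Ef(\hat x)\ge\eta/16$. $\blacksquare$

### A.6 Proof of Theorem 2(b)

We encode a path as a word (Step 1) and build a finite game whose approximate equilibria reveal the end of the path (Steps 2 and 3). We then embed this game in the RKHS ball (Step 4) and show that the end is hard to find (Step 5).

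#### Step 1: Paths of unilateral moves

Let $p=2n$, and fix positive integers $m_1,\dots,m_n$ with $m_1$ the largest. Position $t\in\mathbb Z$ belongs to the player $i(t)\equiv t\pmod n$. It has an alphabet $\mathcal A_t$ of size $m_{i(t)}$. The alphabet depends only on $t\bmod p$, and $\mathcal A_t\cap\mathcal A_{t+n}=\emptyset$.

The *symbols* of player $i$ are the letters of $\mathcal A_i\cup\mathcal A_{i+n}$ and two extra symbols, $*$ and $\bot$. A *line in direction $i$* is a set of symbol profiles obtained by fixing every coordinate except the $i$th.

Fix an even integer $L$. A *word* is a sequence $z=(z_1,\dots,z_{pL})$ with $z_t\in\mathcal A_t$. We extend it by $z_{1-n}=\dots=z_0=*$. A *window* is a run of $n$ consecutive positions. It holds one symbol of each player, so it spells a profile, called its *node*. Its *color* is its last position modulo $p$. The *source* is the node $(*,\dots,*)$ ending at position $0$.

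For $1\le\ell\le L/2$, define three instances.

- $\mathsf{Path}(z)$ consists of the windows ending at $0,\dots,pL$. Its *sink* is the node ending at $pL$.
- $\mathsf{Split}(z,\ell)$ consists of the windows ending at $0,\dots,p\ell$, together with the windows of a cycle. The cycle is formed from positions $p\ell+1,\dots,pL$ by letting $p\ell+1$ follow $pL$. The *sink* is the node ending at $p\ell$.
- $\mathsf{Cut}(z,\ell)$ is obtained from either instance by removing its $n$ *link windows*, those that contain position $p\ell+1$. Both instances give the same result.

An instance is *valid* if the nodes of any two distinct windows of the same color differ in at least two coordinates. Let $E_j$ be the set of nodes of color $j$. A valid Path or Split instance has the following properties.

- **(P1)** Every line contains at most one node of each color.
- **(P2)** Every node in $E_j$ differs from every node in $E_{j+1}$ in coordinate $i(j+1)$.
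- **(P3)** If a line in direction $i(j+1)$ meets $E_j$ but not $E_{j+1}$, it meets $E_j$ in the sink. If it meets $E_{j+1}$ but not $E_j$, it meets $E_{j+1}$ in the source, and $j\equiv-1$.
- **(P4)** Apart from the source, no node of color $-1$ or $0$ contains $*$.

Property (P1) is validity. For (P2), the two symbols occupy positions in different classes modulo $p$, and each player has only one position holding $*$. Property (P3) holds because advancing a window of color $j$ changes only coordinate $i(j+1)$. For (P4), only the windows ending at $0,\dots,n-1$ contain $*$.

#### Step 2: A controller that rests only at the sink

Let $\mathbb D$ be the closed disc of radius $3$ in $\mathbb C$. Write its points as $c=r\,e(\theta)$, where $e(\theta)=\exp(2\pi\mathrm i\theta/p)$. Let $\operatorname{clip}$ denote truncation to $[0,1]$, and put

$$\varrho=\operatorname{clip}(r-1),\qquad W(\theta)=\operatorname{clip}\big(2-2\operatorname{dist}(\theta,p\mathbb Z)\big).$$

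For each $c$, consider the game on symbols in which every player receives

$$\Phi_c(a)=\varrho\sum_{j\bmod p}W(\theta-j)\,\mathbf 1[a\in E_j]+(1-\varrho)\sum_i\mathbf 1[a_i=*].\tag{10}$$

For $\theta\in[j,j+1]$, only $W(\theta-j)$ and $W(\theta-j-1)$ can be positive, and the larger of them equals $1$. By (P2), the first sum in (10) lies in $[0,1]$.

The controller reads the common payoff $v$ and the probability $\kappa$ of the source. It pushes $c$ to the boundary of the disc, turning it forward when $v$ is high and backward when $v$ is low. A correction at the source prevents it from resting there or at the center.

To define it, let $I=(-\frac34,-\frac12)+p\mathbb Z$. Let $\vartheta$ be the continuous $p$-periodic function given by

$$\vartheta(\theta)=\begin{cases}\theta-p(4\theta+3),&-\frac34\le\theta\le-\frac12,\\ \theta-p,&-\frac12\le\theta\le p-\frac34.\end{cases}$$

Outside $I$ we have $\vartheta(\theta)\equiv\theta\pmod p$. Let $s(v)=2\operatorname{clip}(10v-7)-1$. This equals $-1$ for $v\le0.7$ and $1$ for $v\ge0.8$. Put

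$$\Gamma_0=3\min(1,r)\,e\big(\theta+s(v)\big),\qquad\Gamma_1=3\,e\big(\min(1,r)\,(\vartheta(\theta)+s(v))\big),$$

$$\Gamma(c,v,\kappa)=(1-\iota)\,\Gamma_0+\iota\,\Gamma_1,\qquad\iota=\operatorname{clip}\Big(\frac{\kappa-0.99}{0.009}\Big).$$

The map $\Gamma$ takes values in $\mathbb D$. It is Lipschitz, including at $c=0$, with a constant depending only on $n$.

**Lemma 4.** *Fix a valid Path or Split instance and $c\in\mathbb D$. Let $\sigma$ be a mixed symbol profile with Nash gap at most $\delta=10^{-4}$ in the game $\Phi_c$. Put $v=\Phi_c(\sigma)$ and $\kappa=\sigma(\mathrm{source})$. If $\sigma(\mathrm{sink})<0.99$, then $|\Gamma(c,v,\kappa)-c|\ge1/n$.*

*Proof.* Let $\delta_i$ be player $i$'s largest gain from deviating, so that $\sum_i\delta_i\le\delta$. If one symbol earns at least $0.4$ more than each of her other symbols, she plays it with probability at least $1-2.5\delta_i$. We use this to prove three claims.

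*(i) If $r\le1$, then $\kappa\ge0.999$.* Here $\varrho=0$, so $*$ earns $1$ more than every other symbol.

*(ii) If $\theta\in I$ and $\kappa>0.99$, then $\kappa\ge0.999$.* Only colors $-1$ and $0$ have positive weight, and $W(\theta)>1/2$. A player's opponents all choose $*$ with probability above $0.99$. In that event the first sum in (10) exceeds $1/2$ if she chooses $*$, and by (P4) it vanishes otherwise. Thus $*$ leads every other symbol by at least $\varrho(0.495-0.01)+(1-\varrho)\ge0.4$.

*(iii) If $r\ge2$ and $0.7<v<0.8$, then $\kappa\ge0.999$ and $\theta\in I$.* Here $\varrho=1$. Choose $j$ with $\theta\in[j,j+1]$, and put $k=i(j+1)$.

For $i\ne k$, properties (P1) and (P2) show that each line in direction $i$ contains at most one node of $E_j\cup E_{j+1}$. The expected payoffs of all of player $i$'s symbols therefore sum to at most $1$. Her best symbol earns more than $0.7$, so every other symbol earns less than $0.3$. It follows that the players other than $k$ choose one fixed profile $a_{-k}$ with probability at least $1-2.5\delta$.

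Each symbol $a_k$ of player $k$ thus earns within $2.5\delta$ of $\Phi_c(a_k,a_{-k})$. Her best payoff lies in $(0.7,\,0.8+\delta)$. The line determined by $a_{-k}$ must therefore meet $E_j\cup E_{j+1}$. It cannot meet both sets, since one of the two weights is $1$. So it contains exactly one such node $a$. The symbol $a_k$ leads all others by at least $0.4$, and hence $\sigma(a)\ge1-2.5\delta\ge0.999$.

By hypothesis, $a$ is not the sink. By (P3), it is the source and $\theta\in[-1,0]$ modulo $p$. Finally, $|v-W(\theta)|\le0.001$ gives $1/2<W(\theta)<1$, so $\theta\in I$. This proves (iii).

We have $\Gamma_0=\Gamma_1$ whenever $r\ge1$ and $\theta\notin I$. Claims (i) and (ii) therefore leave two cases. Either $\kappa\ge0.999$ and $\Gamma=\Gamma_1$, or $\kappa<0.999$, $r>1$ and $\Gamma=\Gamma_0$. In both cases $|\Gamma|=3$, which proves the lemma for $r\le2$.

Now let $r>2$, and write $\Gamma=3e(\theta+\Delta)$. If $\kappa<0.999$ or $\theta\notin I$, we may take $\Delta=s(v)$, and this equals $\pm1$ by (iii).

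Otherwise, choose the representative $\theta\in(-\frac34,-\frac12)$. Then $W(\theta)=2+2\theta$, and

$$\Delta=s(v)-p\,(2W(\theta)-1),\qquad|v-W(\theta)|\le0.001 .$$

If $v\le0.7$, then $\Delta\le-1$. If $v>0.7$, then $\Delta\le1-0.398p<-\frac12$, since $p\ge4$. Similarly, if $v\ge0.8$, then $\Delta\ge1-p$. If $v<0.8$, then $\Delta\ge-1-0.602p>\frac12-p$.

In every case $\operatorname{dist}(\Delta,p\mathbb Z)\ge\frac12$. The angle between $\Gamma$ and $c$ is thus at least $\pi/p$, and $|\Gamma-c|\ge3\sin(\pi/p)\ge1/n$. $\blacksquare$

#### Step 3: The players implement the controller

Let $\mathbf o(a)\in\{0,1\}^{3n+1}$ list the indicators of the events $a\in E_j$, the events $a_i=*$, and, last, the event $a=\mathrm{source}$. Then $\Phi_c(a)=\langle\Omega(c),\mathbf o(a)\rangle$ for a Lipschitz map $\Omega$ that does not depend on the instance. Put

$$\tilde\Gamma(c,o)=\Gamma\big(c,\langle\Omega(c),o\rangle,o_{3n+1}\big).$$

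For a small $\gamma>0$, let $Z$ be the product of finite $\gamma$-nets of $\mathbb D$ and of $[0,1]^{3n+1}$. In the finite game, an action consists of a symbol and a *tag*. Player 1 has a tag $(c,o)\in Z$, player 2 has a tag $(c',o')\in Z$, and each other player has one dummy tag. The payoffs are

$$\begin{aligned}G_1&=\Phi_{c'}(a)-|c-c'|^2-|o-o'|^2,\\ G_2&=\Phi_c(a)-|c'-\tilde\Gamma(c,o)|^2+\gamma\big(2\langle o',\mathbf o(a)\rangle-|o'|^2\big),\\ G_i&=\Phi_c(a)\qquad(i\ge3).\end{aligned}$$

**Lemma 5.** *There is $\gamma>0$, depending only on $n$, with the following property. For every valid Path or Split instance, every mixed profile with Nash gap at most $\gamma^3$ in $G$ gives the sink probability at least $0.99$.*

*Proof.* Let $\sigma$ be the law of the symbols, and put $(\bar c,\bar o)=\mathbb E(c',o')$. Implied constants depend only on $n$. A player's tag and symbol may be correlated, but different players are independent.

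Player 1 may keep her symbol and move her tag to the net point nearest $(\bar c,\bar o)$. Since she gains at most $\gamma^3$, the bias–variance decomposition gives

$$\mathbb E|(c,o)-(\bar c,\bar o)|^2=O(\gamma^2).$$

Player 2 may move $c'$ to the net point nearest $\mathbb E\tilde\Gamma(c,o)$. She may instead keep her symbol $a_2$ and move $o'$ to the net point nearest $\mathbf o(a_2,\sigma_{-2})$. These two deviations give

$$\mathbb E|c'-\mathbb E\tilde\Gamma(c,o)|^2=O(\gamma^2),\qquad\gamma\,\mathbb E|o'-\mathbf o(a_2,\sigma_{-2})|^2=O(\gamma^3).$$

By Jensen's inequality, $\mathbb E|c-\bar c|$, $\mathbb E|c'-\bar c|$ and $|\bar o-\mathbf o(\sigma)|$ are all $O(\gamma)$. Since $\tilde\Gamma$ is Lipschitz, we also get

$$|\bar c-\tilde\Gamma(\bar c,\mathbf o(\sigma))|=O(\gamma).$$

Finally, let a player keep her tag and change her symbol. Her gain in $G$ differs by $O(\gamma)$ from her gain in $\Phi_{\bar c}$. Hence $\sigma$ has Nash gap $O(\gamma)$ in $\Phi_{\bar c}$. For small enough $\gamma$, Lemma 4 forces $\sigma(\mathrm{sink})\ge0.99$. $\blacksquare$

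Fix this $\gamma$. The number of tags is now a constant, independent of $L$ and the $m_i$.

#### Step 4: Embedding in the RKHS ball

For each tag $\tau$ of player $i$, choose two closed cubes in $\mathcal X_i$, with all these cubes disjoint. Choose a smooth partition of unity $(\chi_\tau)$ with $\chi_\tau=1$ on both cubes of $\tau$.

Inside the first cube, place a fixed bump $\psi_{\tau,*}$ of height $1$. Inside the second, place one translate $\psi_{\tau,a}$ of $b(\cdot/h)$ for each of the player's $2m_i$ letters $a$, with disjoint supports. For small $h$ this is possible with

$$m_i=\lfloor(c_0/h)^{d_i}\rfloor,$$

where $c_0>0$ is a constant. Put $\bar m=m_2\cdots m_n$, and choose an even $L$ with

$$\frac{\bar m}{2000n^3}\le L\le\frac{\bar m}{1000n^3}.\tag{11}$$

A point $x_i$ represents a mixed action of the finite game. It plays $(\tau,a)$ with probability $\psi_{\tau,a}(x_i)$ for $a\ne\bot$, and it plays $(\tau,\bot)$ with probability $\chi_\tau(x_i)-\sum_{a\neq\bot}\psi_{\tau,a}(x_i)$. Every pure action is represented by some point.

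Define $u_i(x)$ as $\eta$ times the expectation of $G_i$ under these mixed actions. This defines a continuous game for every instance, valid or not. Each mixed profile $\pi$ on $\mathcal X$ induces a mixed profile of the finite game, and $f(\pi)$ is exactly $\eta$ times the gap of the induced profile.

We now bound the norm for a valid instance. Each $G_i$ is affine in $\mathbf o(a)$, with bounded coefficients that depend only on the tags. Hence $u_i=\eta(F_0+F_1)$, where $F_0$ is smooth and independent of $h$ and of the instance. The function $F_1$ is a sum of bounded multiples of the products $\prod_l\psi_{\tau_l,a_l}(x_l)$. The sum runs over tag profiles and over the nodes $a$ of each color other than the source.

Each point lies in the support of at most $p$ of these terms. The derivatives of $F_1$ of order $l$ are therefore $O(h^{-l})$.

The windows ending at $1,\dots,n-1$ contain a letter of player 1, so their terms have support of volume $O(h^d)$. Every other window consists only of letters, and its terms have support of volume $O(h^D)$. Since $L=O(h^{d-D})$, the whole support of $F_1$ has volume $O(h^d)$.

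By (9), $\|u_i\|_{\mathcal H}=O(\eta h^{-(2\nu+D-d)/2})$. Assumption 1 thus holds for

$$\eta=c_1h^{(2\nu+D-d)/2},\tag{12}$$

where $c_1>0$ is a small constant.

#### Step 5: The sink is hard to find

Fix a learner with $T$ queries. We show that it usually distinguishes neither Path nor Split from Cut. Below, $\mathsf I$ denotes either Path or Split.

**Random valid instances.** Fix $\ell$ and draw the letters independently and uniformly. For two distinct windows of $\mathsf I$ with the same color, consider the *bad event* that their nodes agree in at least $n-1$ coordinates. The two windows are disjoint, and at most one of them contains $*$. The event therefore has probability at most $n/\bar m$.

Each position lies in at most $n$ windows, and each window takes part in at most $L$ bad events. A bad event thus shares letters with at most $2n^2L$ others.

We use the following conditional form of the Lovász local lemma (Erdős and Lovász, 1975). It is the inductive claim in the proof given by Mitzenmacher and Upfal (2005, Chapter 6).

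> Suppose that each of finitely many events has probability at most $p_0$ and is mutually independent of all but at most $k_0\ge1$ of the others, where $4p_0k_0\le1$. Then with positive probability none occurs. Moreover, each event has probability at most $2p_0$ conditionally on the non-occurrence of any collection of the others.

The hypothesis holds by (11). At most $nL$ bad events involve a link window, so

$$\mathbb P(\mathsf I\text{ is invalid}\mid\mathsf{Cut}\text{ is valid})\le2n^2L/\bar m\le0.001.\tag{13}$$

Let $\mu$ be the law of $(\ell,z)$ obtained by drawing $\ell$ uniformly and then drawing $z$ conditionally on Cut being valid. Define $\mu_{\mathsf I}$ in the same way, but conditioning on $\mathsf I$ being valid. Validity of $\mathsf I$ implies validity of Cut, so for every nonnegative $Y$,

$$\mathbb E_\mu\big[\mathbf 1[\mathsf I\text{ valid}]\,Y\big]\le\mathbb E_{\mu_{\mathsf I}}Y.\tag{14}$$

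Under $\mu$, the letter $\xi=z_{p\ell+1}$ is uniform over $m_1$ values. It is independent of $\ell$ and of the other letters.

**Few queries come near the link.** A query $x$ *touches* a symbol profile $a$ containing no $\bot$ if $x$ gives $a$ positive probability. Each query touches at most one such profile. Call a query *relevant* if it touches a profile on one of the lines in direction $1$ through the $n$ link nodes of $\mathsf I$. Every link node has first coordinate $\xi$, so relevance does not depend on $\xi$.

We claim that under $\mu_{\mathsf I}$, the expected number of relevant queries made in the game $\mathsf I$ is at most $2nT/L$.

For Path, the word $z$ determines the game and is independent of $\ell$. By validity, for each of the $n$ link colors, the $L/2$ values of $\ell$ give distinct lines. A given query is thus relevant for at most $n$ values of $\ell$.

For Split, fix $\ell$. Rotating the cyclic part of $z$ by a multiple of $p$ preserves both the law of $z$ and the game. There are $L-\ell\ge L/2$ such rotations. By validity, a given query is relevant for at most $n$ of them.

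In both cases the law of the queries depends only on the game, which proves the claim.

**Few relevant queries cannot detect the link.** Let $U=\lfloor c_2m_1/\eta^2\rfloor$. Stop the learner just before its $(U+1)$st relevant query, if there is one.

Condition on $\ell$ and on all letters except $\xi$. This fixes both the game Cut and the stopping rule. The mean payoffs in $\mathsf I$ and in Cut differ only at queries that touch a link node, and there they differ by $O(\eta)$. Such a query is relevant, and each query touches a link node for at most one value of $\xi$. Hence the stopped transcripts satisfy

$$\mathbb E_\xi\,\mathrm{KL}\big(\mathbb P^{\rm stop}_{\mathsf{Cut}}\,\big\|\,\mathbb P^{\rm stop}_{\mathsf I}\big)\le C\eta^2U/m_1\le Cc_2 .$$

For small $c_2$, Pinsker's and Jensen's inequalities bound their average total variation distance by $0.01$.

Couple the stopped transcripts optimally. If they agree and the learner was not stopped, then the full transcripts agree. Thus

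$$\mathrm{TV}(\mathbb P_{\mathsf{Cut}},\mathbb P_{\mathsf I})\le\mathrm{TV}\big(\mathbb P^{\rm stop}_{\mathsf{Cut}},\mathbb P^{\rm stop}_{\mathsf I}\big)+\mathbb P_{\mathsf I}(\text{the learner is stopped}).$$

Suppose that $T\le LU/(200n)$. The claim above, Markov's inequality and (14) give

$$\mathbb E_\mu\big[\mathbf 1[\mathsf I\text{ valid}]\,\mathrm{TV}(\mathbb P_{\mathsf{Cut}},\mathbb P_{\mathsf I})\big]\le0.01+\frac{2nT}{LU}\le0.02 .$$

**Conclusion.** Apply this bound to both Path and Split. By (13), both are valid with $\mu$-probability at least $0.998$. By the triangle inequality, some $(\ell,z)$ therefore makes both valid and has $\mathrm{TV}(\mathbb P_{\mathsf{Path}},\mathbb P_{\mathsf{Split}})\le0.05$.

The two sinks come from different windows of color $0$ in Path, so they are distinct. By Lemma 5, no profile has gap below $\eta\gamma^3$ in both games. The testing fact gives $\mathbb Ef(\hat\pi)\ge\eta\gamma^3/4$ in one of them.

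By (11) and (12), for small $h$,

$$\frac{LU}{200n}\ge c\,\eta^{-2}h^{-D}\ge c'\eta^{-2-\frac{2D}{2\nu+D-d}} .$$

We may therefore take $\eta$ to be a small constant times $T^{-(2\nu+D-d)/(4\nu+4D-2d)}$. This proves Theorem 2(b). $\blacksquare$

### A.7 Proof of Theorem 3

The first inequality is Theorem 2, and the second was noted in Section 3. For the third, apply Theorem 1 on the grids of Section A.4 with $\epsilon=T^{-1/(2+\alpha)}$, so that $\epsilon T=\epsilon^{-1-\alpha}$.

If $\nu\le d/2$, then $\alpha=d/\nu$. With the trivial partition, Lemma 3 bounds the bracket in Theorem 1 by $\epsilon T+O(\epsilon^{-1-d/\nu})=O(\epsilon T)$.

If $\nu>d/2$, then $\alpha=2D/(2\nu+D-d)$. Use the partition of Lemma 3 with $\rho=\epsilon^{2\nu/(2\nu+D-d)}$, which lies in $[\epsilon,1]$. Then $q=O(1)$ and

$$\frac{N}{\epsilon}=O(\epsilon^{-1-\alpha}),\qquad\frac1{\epsilon^3}\sup_{r\le\rho}r^2m(r)=O\Big(\frac{\rho^{2-d/\nu}}{\epsilon^3}\Big)=O(\epsilon^{-1-\alpha}).$$

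In both cases $\log(2nNMT/\epsilon)=O(\log T)$. Hence $\mathfrak R_T=O(\epsilon T\log^2T)$. $\blacksquare$
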